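# Solution of Piecewise Linear Diagonally Dominant Systems of Equations in Strongly Polynomial Time

Claude

*Autonomous unpublished manuscript*

### Abstract

We consider fixed point equations $x=Af(x)+b$ in $n$ variables, where $f$ acts componentwise and is nonexpansive. The entries of $A$ may have either sign, and $f$ need not be monotone. If $f$ is piecewise linear with $N$ breakpoints and the spectral radius of $|A|$ is less than 1, we find the exact solution with at most $N$ pivots and $O(n^3+Nn^2)$ arithmetic operations, however close the radius is to 1. In particular, the absolute value equation $x=A|x|+b$ is then solved in $O(n^3)$ operations. If the breakpoints are presorted, a second method needs a number of operations polynomial in $n$ and $\log N$. If we assume only that the row sums of $|A|$ are at most 1, solvability of the piecewise linear equation can still be decided in strongly polynomial time. This question becomes NP-complete when 1 is replaced by any larger constant.

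### Contents

1. Introduction
2. A Two-Sided Pivoting Method
3. Special Cases and Preconditioning
4. Interpolation Methods
5. The Undiscounted Case
6. Conclusions
7. References

## 1. INTRODUCTION

This paper is concerned with the exact solution of systems of the form

$$x=Af(x)+b, \tag{1.1}$$

where $A$ is an $n\times n$ matrix, $b\in\Re^n$, and $f(x)=\big(f_1(x_1),\ldots,f_n(x_n)\big)$ satisfies

$$|f_j(z)-f_j(\bar z)|\le|z-\bar z|,\qquad \forall\ z,\bar z\in\Re,\quad j=1,\ldots,n. \tag{1.2}$$

Bertsekas and Yu ([BeY07], Section 7) studied this class in their extension of dynamic programming (DP) methods to general systems of equations. The model case is optimal stopping [TsV99], where $A$ is a discounted transition probability matrix and $f_j(z)=\min\{c_j,z\}$. They showed that the contraction theory of that case survives when $|A|$ is merely dominated by a transition probability matrix, with suitable strictness, and $f$ merely satisfies Eq. (1.2). Their algorithm for Eq. (1.1) is of Jacobi type, and slows down as the modulus of contraction approaches 1. They point to the nonlinearity as the obstacle to methods that solve the equation directly.

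Optimal stopping has a second property, which does not follow from contraction: it can be solved exactly in $O(n^3)$ operations for every discount factor (Chandrasekaran [Cha70], Sonin [Son99]). The proofs use monotonicity, which Eq. (1.1) lacks. We show that this property nevertheless extends to all piecewise linear systems in the class.

Let $\sigma(\cdot)$ denote spectral radius. When the $f_j$ are piecewise linear, let $N$ be their total number of breakpoints. Assuming Eq. (1.2), we prove the following.

(a) *Exact solution.* If $f$ is piecewise linear and $\sigma(|A|)<1$, the solution is found with at most $N$ pivots and $O(n^3+Nn^2)$ operations. The same holds for any continuous, piecewise linear, additively separable mapping all of whose Jacobians $J$ satisfy $\sigma(|J|)<1$ (Prop. 2).

(b) *Many breakpoints.* If $\sigma(|A|)<1$ and the pieces of each $f_j$ are stored in a sorted array, Eq. (1.1) is solved exactly with a number of operations polynomial in $n$ and $\log N$ (Prop. 6).

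(c) *General nonlinearities.* If $\sigma(|A|)<1$, the row sums of $|A|$ are at most 1, and $f$ is available only through evaluations, each bit of accuracy costs $O(n^3)$ operations and $O(1)$ evaluations of $f$ (Prop. 5).

(d) *The threshold.* If $f$ is piecewise linear and the row sums of $|A|$ are at most 1, we find a solution, or show that none exists, in strongly polynomial time (Prop. 7). For row sums at most $1+\eta$, with any fixed $\eta>0$, existence is NP-complete (Prop. 8).

None of the operation counts involves the modulus of contraction. The row sum condition in (d) is equivalent to the domination condition $|A|\le P$ of [BeY07], with $P$ a transition probability matrix.

The closest earlier results concern the *absolute value equation* $x=A|x|+b$. Griewank, Bernt, Radons, and Streubel [GBR15] solve it by a signed form of Gaussian elimination when $\sigma(|A|)<1/2$. Radons [Rad16] goes past $1/2$ for certain diagonally dominant or tridiagonal matrices $A$. See [HMH24] for a survey, and [ChX26] for a recent study of a greedy pivoting rule. In the full range $\sigma(|A|)<1$, the equation reduces to a monotone linear complementarity problem, so interior point methods apply [KMN91]. Their iteration bounds, however, depend on the bit length of the data. To our knowledge, no strongly polynomial method was known for this range.

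The other close antecedent is the method of Pang and Chandrasekaran [PaC85]. It solves a complementarity problem in $n$ pivots, given a perturbation of the right-hand side along which the solution moves monotonically. For absolute value equations with $\sigma(|A|)>1/2$, a perturbation that makes $x$ monotone need not exist (Example 1). We obtain one by doubling the variables into upper and lower bounds.

Doubling is an old device for restoring monotonicity. It appears in the theory of monotonically decomposable operators (Collatz [Col66]), in linear equation solving (Gremban [Gre96]), and in the analysis of implicit neural networks [JAD22]. In our setting it can double the row sums of the Jacobians, and thereby destroy the sup norm contraction. Our starting observation is that *it leaves the weighted column sums unchanged*. The doubled system is therefore both monotone and contracting, and path following in the manner of Katzenelson [Kat65] crosses each breakpoint at most once.

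Section 2 develops the pivoting method. Section 3 applies it to absolute value equations, projected equations with aggregation, and complementarity problems. Section 4 proves an interpolation error bound and derives (b) and (c). Section 5 proves (d).

As for notation, a prime denotes transposition and $e$ is the vector of all ones. Inequalities, absolute values, and the parts $w^+=\max\{w,0\}$ and $w^-=\max\{-w,0\}$ are componentwise. An *operation* is an exact arithmetic operation or comparison. An algorithm is *strongly polynomial* if it uses a number of operations polynomial in $n$ and $N$, and if for rational data its intermediate numbers have polynomial length.

## 2. A TWO-SIDED PIVOTING METHOD

We work with the more general equation $x=T(x)$, where

$$T(x)=\sum_{j=1}^nT_j(x_j) \tag{2.1}$$

and each $T_j:\Re\mapsto\Re^n$ is continuous and piecewise linear. The $k_j$ breakpoints of $T_j$ divide $\Re$ into closed intervals, called *pieces*, which are listed from left to right. On piece $k$ we are given the formula

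$$T_j(z)=w_{jk}z+c_{jk},\qquad k=0,\ldots,k_j,$$

with $w_{jk},c_{jk}\in\Re^n$. Let $N=\sum_jk_j$.

A *selection* $\mu$ chooses one piece $\mu(j)$ for each variable. On the box formed by these pieces, $T$ is affine, and its Jacobian $J_\mu$ has columns $w_{j\mu(j)}$.

**Assumption 1:** We have $\sigma(|J_\mu|)<1$ for every selection $\mu$.

For Eq. (1.1) we have $|J_\mu|\le|A|$, so the assumption holds if $\sigma(|A|)<1$.

We first obtain weights that work for all selections at once. If $|A|\le\alpha P$ with $\alpha<1$ and $P$ irreducible, the invariant distribution of $P$ will do. In general the weights come from a standard policy improvement argument (cf. Veinott [Vei69]). They are used only in the analysis.

**Proposition 1:** Under Assumption 1, there exist a vector $\xi>0$ and a scalar $\alpha\in[0,1)$ such that

$$\xi'|w_{jk}|\le\alpha\xi_j,\qquad\forall\ j,k. \tag{2.2}$$

Hence $T$ is a contraction with respect to the norm $\xi'|x|$, and has a unique fixed point $x^*$.

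**Proof:** Let $\mu$ maximize $e'(I-|J_\mu|)^{-1}e$, and put $\xi'=e'(I-|J_\mu|)^{-1}$. Then $\xi\ge e$ and $\xi'(I-|J_\mu|)=e'$.

Suppose that $\theta=1+\xi'|w_{jk}|-\xi_j>0$ for some $j,k$. Let $\nu$ be obtained from $\mu$ by choosing piece $k$ for variable $j$. With $e_j$ the $j$th coordinate vector, we have $\xi'(I-|J_\nu|)=e'-\theta e_j'$. Since $(I-|J_\nu|)^{-1}e\ge e$, it follows that

$$\xi'e=(e-\theta e_j)'(I-|J_\nu|)^{-1}e\le e'(I-|J_\nu|)^{-1}e-\theta,$$

contrary to the choice of $\mu$.

Thus $\xi'|w_{jk}|\le\xi_j-1$ for all $j,k$, and Eq. (2.2) holds with $\alpha=1-1/\max_j\xi_j$. Integrating the slopes gives $\xi'|T_j(z)-T_j(\bar z)|\le\alpha\xi_j|z-\bar z|$. Summing over $j$ gives the contraction property. **Q.E.D.**

### The Doubled System

Write $T_j=G_j-H_j$, where $G_j$ and $H_j$ are continuous, have slopes $w_{jk}^+$ and $w_{jk}^-$ on piece $k$, and satisfy $H_j(0)=0$. Let $G(x)=\sum_jG_j(x_j)$ and $H(x)=\sum_jH_j(x_j)$. For a scalar $t\ge0$, consider the system

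$$u=G(u)-H(\ell)+te,\qquad \ell=G(\ell)-H(u)-te. \tag{2.3}$$

In terms of $y=(u,-\ell)\in\Re^{2n}$, it reads

$$y=\hat T(y)+te,\qquad\text{where}\quad\hat T(u,-\ell)=\begin{pmatrix}G(u)-H(\ell)\\ H(u)-G(\ell)\end{pmatrix}. \tag{2.4}$$

The mapping $\hat T$ again has the form (2.1). When $u_j$, respectively $\ell_j$, lies in piece $k$ of $T_j$, the slope of $\hat T$ with respect to $u_j$, respectively $-\ell_j$, is

$$\begin{pmatrix}w_{jk}^+\\ w_{jk}^-\end{pmatrix},\qquad\text{respectively}\qquad\begin{pmatrix}w_{jk}^-\\ w_{jk}^+\end{pmatrix}.$$

Both vectors are nonnegative. The inner product of each with $(\xi,\xi)$ is $\xi'|w_{jk}|\le\alpha\xi_j$. This holds even when $u_j$ and $\ell_j$ lie in different pieces, and it has two consequences.

(1) The mapping $\hat T$ is a contraction with respect to the $l_1$ norm with weights $(\xi,\xi)$. Thus Eq. (2.4) has a unique solution $y(t)$. Since $\hat T(x,-x)=\big(T(x),-T(x)\big)$, we have

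$$y(0)=(x^*,-x^*). \tag{2.5}$$

(2) Every Jacobian $\hat J$ of $\hat T$ satisfies $\hat J\ge0$ and $\sigma(\hat J)\le\alpha$. Hence

$$(I-\hat J)^{-1}e=\sum_{m=0}^\infty\hat J^me\ge e. \tag{2.6}$$

### The Algorithm

We follow $y(t)$ as $t$ decreases from $\infty$ to 0. The algorithm keeps a current piece for each of the $2n$ components of $y$. Initially this is the rightmost piece of that component. It then repeats the following steps.

(1) Write $\hat T(y)=\hat Jy+\hat c$ on the current box, and compute

$$\bar y=(I-\hat J)^{-1}\hat c,\qquad d=(I-\hat J)^{-1}e.$$

(2) With $\lambda_m\in[-\infty,\infty)$ the left endpoint of the current piece of component $m$, compute

$$\tau=\max_{m=1,\ldots,2n}\frac{\lambda_m-\bar y_m}{d_m}.$$

(3) If $\tau\le0$, stop and return the first $n$ components of $\bar y$. Otherwise, take the smallest index $m$ that attains the maximum, and replace its current piece by the adjacent piece on the left. We call this a *pivot*.

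**Proposition 2:** Under Assumption 1, the algorithm returns $x^*$ after at most $N$ pivots. It can be implemented with $O(n^3+Nn^2)$ operations, and it has a strongly polynomial implementation. Moreover, the solutions of Eq. (2.3) form nested bounds:

$$\ell(\bar t)\le\ell(t)\le x^*\le u(t)\le u(\bar t),\qquad 0\le t\le\bar t.$$

**Proof:** We claim that at each iteration there is a $\bar t>0$ such that $\bar y+\bar td$ lies in the current box. At the first iteration this holds for all large $\bar t$, since $d\ge e$ and the pieces are unbounded on the right.

Suppose that the claim holds at some iteration. Then $\tau\le\bar t$. Since $d>0$, the point $\bar y+td$ lies in the box whenever $\max\{\tau,0\}\le t\le\bar t$. It therefore solves Eq. (2.4), so

$$y(t)=\bar y+td,\qquad\max\{\tau,0\}\le t\le\bar t. \tag{2.7}$$

If $\tau\le0$, then $\bar y=y(0)$, and the output is correct by Eq. (2.5). If $\tau>0$, then $y_m(\tau)=\lambda_m$, so $y(\tau)$ also belongs to the next box. It thus solves the linear system of the next iteration with $t=\tau$. This proves the claim for that iteration, with $\bar t=\tau$. Ties in step (2) need no special treatment.

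Current pieces move only to the left, so the algorithm terminates. The intervals in Eq. (2.7) then cover $[0,\infty)$, and Eq. (2.6) shows that every component of $y(t)$ is strictly increasing. This gives the nested bounds.

Every pivot takes place at a positive value of $t$. Hence a pivot on $u_j$ crosses a breakpoint of $T_j$ that is strictly above $x_j^*$, and a pivot on $-\ell_j$ crosses one that is strictly below $x_j^*$. No breakpoint is crossed twice, so there are at most $N$ pivots.

Forming the $G_j$ and $H_j$ takes $O(n^2+Nn)$ operations, and the first inverse takes $O(n^3)$. A pivot changes $\hat c$ and one column of $\hat J$. The inverse, $\bar y$, and $d$ can thus be updated in $O(n^2)$ operations with the Sherman-Morrison formula.

Finally, each entry of $\hat J$ and $\hat c$ is a sum of $O(n+N)$ terms, each of which is, up to sign, an input number or a product of two. If each linear system is solved afresh by Edmonds' form of Gaussian elimination [Edm67], all intermediate numbers have polynomial length. **Q.E.D.**

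## 3. SPECIAL CASES AND PRECONDITIONING

### Example 1: (Absolute Value Equations)

For $x=A|x|+b$ we have $N=n$. By Prop. 2, if $\sigma(|A|)<1$, the equation is solved with at most $n$ pivots and $O(n^3)$ operations.

To see why the variables are doubled, consider following the solution of $x=A|x|+b+tp$ directly. The number of pivots can then be exponential. For the system

$$x_1=t-1,\qquad x_{i+1}=|x_i|-2^{-i},\qquad i=1,\ldots,n-1,$$

the matrix $A$ is nilpotent, yet $x_n$ changes sign $2^{n-1}$ times as $t$ ranges over $[0,2]$.

Nor can $p$ always be chosen to make the motion monotone. Let $(Ax)_i=\alpha x_{i+1}$, with indices modulo $n$ and $\alpha\in(0,1)$. In the orthant with sign matrix $S=\mathrm{diag}(s_1,\ldots,s_n)$, the derivative of the solution has components

$$\big((I-AS)^{-1}p\big)_i=\frac{p_i+\sum_{k=1}^{n-1}\alpha^ks_{i+1}\cdots s_{i+k}\,p_{i+k}}{1-\alpha^ns_1\cdots s_n}.$$

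The $n-1$ signs in the sum can be chosen independently. So the $i$th component avoids taking both signs only if $|p_i|\ge\sum_{k=1}^{n-1}\alpha^k|p_{i+k}|$. If this holds for all $i$ and $p\ne0$, summation gives

$$\alpha+\alpha^2+\cdots+\alpha^{n-1}\le1.$$

For every $\alpha>1/2$, this fails when $n$ is large.

### Example 2: (Equation Approximation With Aggregation)

Let $|A|\le\alpha P$, where $P$ is a transition probability matrix and $\alpha<1$. Let each $f_j$ be piecewise linear with at most $\kappa\ge1$ breakpoints. Partition the states into $s$ groups, and let $\phi(i)\in\Re^s$ be the indicator vector of the group of state $i$. Given simulated transitions $(i_k,j_k)$, $k=1,\ldots,K$, the sampled projected equation is

$$\sum_{k=1}^K\phi(i_k)\left(\phi(i_k)'r-\frac{a_{i_kj_k}}{p_{i_kj_k}}f_{j_k}\big(\phi(j_k)'r\big)-b_{i_k}\right)=0. \tag{3.1}$$

This is the fixed point equation of iteration (7.2) of [BeY07], with the samples held fixed.

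Assume that every group contains some $i_k$, and divide each row by the number of samples in its group. We obtain an equation $r=T(r)$ of the form (2.1), with at most $\kappa K$ breakpoints. Its Jacobians have absolute row sums at most $\alpha$, so Assumption 1 holds.

After the breakpoints are sorted, Prop. 2 solves Eq. (3.1) exactly in $O(s^3+\kappa Ks^2)$ operations. For a given sample, this count depends on neither $n$ nor $\alpha$.

### Preconditioning

An equation that violates Assumption 1 may satisfy it after multiplication by a matrix. We can search for a multiplier that produces column dominance in polynomial time.

**Proposition 3:** Let $F(x)=\sum_jF_j(x_j)$ be continuous and piecewise linear, with slope vectors $w_{jk}\in\Re^n$ and $N$ breakpoints. Suppose that an $n\times n$ matrix $C$ satisfies

$$(Cw_{jk})_j>\sum_{i\ne j}|(Cw_{jk})_i|,\qquad\forall\ j,k. \tag{3.2}$$

Then $F(x)=0$ has a unique solution. Given $C$, it is found with at most $N$ pivots and $O(n^3+Nn^2)$ operations. For rational data, one can find such a $C$, or determine that none exists, in polynomial time.

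**Proof:** The product of $C$ with any Jacobian of $F$ is strictly diagonally dominant by columns, so $C$ is invertible. Let $\gamma=1/\max_{j,k}(Cw_{jk})_j$ and $T(x)=x-\gamma CF(x)$. The fixed points of $T$ are the zeros of $F$. The slope vectors of $T$ have $l_1$ norms

$$1-\gamma(Cw_{jk})_j+\gamma\sum_{i\ne j}|(Cw_{jk})_i|<1,$$

so Prop. 2 applies.

By scaling $C$, we may require that the two sides of Eq. (3.2) differ by at least 1. With auxiliary variables that bound the absolute values, this is a system of linear inequalities of polynomial size. **Q.E.D.**

### Example 3: (Linear Complementarity Problems)

Consider finding $z\ge0$ with $Mz+q\ge0$ and $z'(Mz+q)=0$. With $z=x^+$, this is equivalent to

$$Mx^+-x^-+q=0.$$

Condition (3.2) says that $C$ and $CM$ both have positive diagonals and are strictly diagonally dominant by columns. Proposition 3 recognizes the matrices $M$ that admit such a $C$, and solves their complementarity problems in polynomial time. The transposes of these matrices are the hidden row diagonally dominant matrices, whose recognition was studied by Morris and Namiki [MoN07].

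If $C$ and $CM$ must also have nonpositive off-diagonal entries, we obtain the transposed hidden Minkowski matrices, which are covered by [PaC85] (see [CPS92]). Our class is strictly larger. Indeed, take the cyclic matrix $A$ of Example 1 with $n=3$ and $\alpha=2/3$, and let $M=(I+A)^{-1}(I-A)$. Then $C=I+A$ satisfies Eq. (3.2). If some $C_0$ satisfied the sign restrictions as well, all the matrices $C_0C^{-1}(I-AS)$ would have nonnegative inverses. The vector $p=CC_0^{-1}e$ would then give $(I-AS)^{-1}p\ge0$ for all $S$. This is impossible, since $\alpha+\alpha^2>1$.

## 4. INTERPOLATION METHODS

We now return to Eq. (1.1), and consider functions $f_j$ that have very many pieces or are not piecewise linear. In this section $\|\cdot\|$ is the sup norm, and we assume that

$$|A|e\le e,\qquad\sigma(|A|)<1. \tag{4.1}$$

Given the second condition, the first can be arranged by scaling. Let $v=(I-|A|)^{-1}e$, replace $x_j$ by $x_j/v_j$, and replace $f_j(z)$ by $f_j(v_jz)/v_j$. The new matrix has entries $a_{ij}v_j/v_i$ and absolute row sums $1-1/v_i$. This also shows that Eq. (1.1) has a unique solution $x^*$ for every $f$ satisfying Eq. (1.2).

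The usual contraction argument bounds the effect of an error in $f$ with a factor $1/(1-\alpha)$, where $\alpha$ is the modulus. For interpolation errors, no such factor is needed. The next result plays the role of the proximity theorems of separable convex optimization (Hochbaum and Shanthikumar [HoS90]).

**Proposition 4:** Assume Eq. (4.1). Let $f$ and $\tilde f$ satisfy Eq. (1.2), and let $x^*$ and $\tilde x$ be the corresponding solutions of Eq. (1.1). Suppose that for each $j$ there is a closed interval of length at most $\delta$, possibly a single point, that contains $x_j^*$ or $\tilde x_j$ and at whose endpoints $f_j=\tilde f_j$. Then

$$\|\tilde x-x^*\|\le\delta.$$

**Proof:** For either endpoint $\beta$ of the $j$th interval,

$$|\tilde f_j(\tilde x_j)-f_j(x_j^*)|\le|\tilde x_j-\beta|+|\beta-x_j^*|.$$

If an endpoint lies between $\tilde x_j$ and $x_j^*$, its bound equals $|\tilde x_j-x_j^*|$. Otherwise both points lie in the interval, and the average of the two bounds is the length of the interval. In either case,

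$$|\tilde f_j(\tilde x_j)-f_j(x_j^*)|\le\max\{|\tilde x_j-x_j^*|,\delta\}.$$

Let $z=(|\tilde x-x^*|-\delta e)^+$. Then

$$|\tilde x-x^*|\le|A|(z+\delta e)\le|A|z+\delta e,$$

so $0\le z\le|A|z$. Iterating gives $z\le|A|^kz\to0$, and hence $z=0$. **Q.E.D.**

### A Local Test

Let $U$ be a nonempty set of indices such that $f_j$ is affine for $j\notin U$, and write $\|x\|_U=\max_{j\in U}|x_j|$. Suppose that we are given a center $m$ and a spacing $\delta>0$.

For $j\in U$, let $\tilde f_j$ be the linear interpolant of $f_j$ at the seven points $m_j+k\delta$, $k=-3,\ldots,3$, with its outer pieces extended to infinity. For $j\notin U$, let $\tilde f_j=f_j$. Then $\tilde f$ satisfies Eq. (1.2) and has at most $5n$ breakpoints. The *test* computes the corresponding solution $\tilde x$ by Prop. 2, in $O(n^3)$ operations.

Proposition 4 gives

$$\|\tilde x-m\|_U\le3\delta\quad\Longrightarrow\quad\|\tilde x-x^*\|\le\delta, \tag{4.2}$$

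$$\|x^*-m\|_U\le2\delta\quad\Longrightarrow\quad\|\tilde x-m\|_U\le3\delta. \tag{4.3}$$

For Eq. (4.2), use the grid intervals containing $\tilde x_j$. For Eq. (4.3), use those containing $x_j^*$ and then the triangle inequality.

**Proposition 5:** Assume Eqs. (1.2) and (4.1). Given $x_0$ and $\epsilon>0$, let $K$ be the smallest nonnegative integer with $2^K\epsilon\ge\|x_0-x^*\|$. Without knowledge of $K$, one can find $x$ with $\|x-x^*\|\le\epsilon$ using at most $7(2K+1)$ evaluations of each $f_j$ and $O\big(n^3(K+1)\big)$ further operations.

**Proof:** Let $U=\{1,\ldots,n\}$. Apply the test with center $x_0$ and spacings $\epsilon,2\epsilon,4\epsilon,\ldots$, until $\|\tilde x-x_0\|\le3\delta$. By Eq. (4.3), this takes at most $K+1$ tests. By Eq. (4.2), we then have $\|\tilde x-x^*\|\le\delta\le2^K\epsilon$.

A further test with center $\tilde x$ and spacing $\delta/2$ halves this bound, by Eqs. (4.3) and (4.2). At most $K$ such tests complete the computation. **Q.E.D.**

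### Exact Solution With Many Breakpoints

Halving the error does not give a bound in terms of $n$ and $N$ alone, because breakpoints may be arbitrarily close to each other and to $x^*$. We instead search for a scale at which the test reveals the side of a median breakpoint on which the solution lies. This combines variable fixing, as in Tardos [Tar86], with median-based pruning, as in Megiddo [Meg84].

**Proposition 6:** Let $\sigma(|A|)<1$, and let $f$ be piecewise linear with $N\ge2$ breakpoints and satisfy Eq. (1.2). Suppose that the pieces of each $f_j$ are stored in a sorted array with unit cost access. Then $x^*$ can be found exactly in

$$O\big(n^4\log^2N+n^2\log^3N\big)$$

operations.

**Proof:** Scale the system so that Eq. (4.1) holds, rescaling array entries only when they are read. The algorithm works in rounds.

Let $U$ be the set of $j$ for which $f_j$ has a breakpoint. If $U$ is empty, we solve a linear system and stop. Otherwise, let $m_j$ be a median breakpoint of $f_j$ for $j\in U$. We will show that $O(\log N)$ tests, and one further computation of the same cost, yield either $x^*$ or an index $j\in U$ together with the nonzero sign of $x_j^*-m_j$.

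Suppose that we learn that $x_j^*>m_j$; the other case is symmetric. To the left of $m_j$, we replace $f_j$ by the extension of the piece immediately to the right of $m_j$. This preserves Eq. (1.2) and the solution. It removes at least half of the breakpoints of $f_j$, and requires only a change of an array bound. There are thus at most $n(1+\log_2N)$ rounds. Each test costs $O(n^3+n\log N)$, including the evaluations of $f$, so the stated bound follows.

It remains to describe a round. Let $r^*=\|x^*-m\|_U$.

*Comparing $r^*$ with a number.* Given $r>0$, apply the test with spacing $\delta=r/2$, and let $D=\|\tilde x-m\|_U$. There are three cases.

(1) If $D\le\delta$, then $r^*\le r$, by Eq. (4.2).

(2) If $D>3\delta$, then $r^*>r$, by Eq. (4.3).

(3) If $\delta<D\le3\delta$, take $j\in U$ attaining $D$. By Eq. (4.2), $x_j^*-m_j$ has the sign of $\tilde x_j-m_j$, and the round ends.

*Searching for the scale.* The candidate scales are the positive distances $|\beta-m_j|$, where $j\in U$ and $\beta$ is a breakpoint of $f_j$. They form at most $2n$ sorted lists. Take the median of each nonempty list, weight it by the length of the list, and compare $r^*$ with a weighted median $r$ of these numbers.

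In case (1), delete the upper half, including the median, of each list whose median is at least $r$. In case (2), delete the lower half, including the median, of each list whose median is at most $r$. Either action deletes at least a quarter of the remaining candidates. After $O(\log N)$ comparisons, either the round has ended or no candidates remain.

*Finishing the round.* In the latter event, let $r_-$ be the largest tested value that gave case (2), or 0 if there is none. Let $r_+$ be the smallest tested value that gave case (1), or $\infty$ if there is none. Then $r^*\le r_+$, and no candidate lies in $(r_-,r_+)$. Hence for $j\in U$, the function $f_j$ is affine between $m_j+r_-$ and $m_j+r_+$, and also between $m_j-r_+$ and $m_j-r_-$.

Define $\tilde f_j$ by extending these two affine functions outward to infinity, and by interpolating $f_j$ between them at the points $m_j+kr_-/2$, $k=-2,\ldots,2$. Leave $f_j$ unchanged for $j\notin U$, and compute $\tilde x$ by Prop. 2.

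Each $x_j^*$ either lies in one of the interpolation intervals or satisfies $\tilde f_j(x_j^*)=f_j(x_j^*)$. By Prop. 4,

$$\|\tilde x-x^*\|\le r_-/2.$$

If $r_-=0$, we have found $x^*$. Otherwise $r^*>r_-$, so $\|\tilde x-m\|_U>r_-/2$. At an index attaining this maximum, $x_j^*-m_j$ has the sign of $\tilde x_j-m_j$. **Q.E.D.**

## 5. THE UNDISCOUNTED CASE

If we assume only that $|A|e\le e$, Eq. (1.1) may have many solutions or none. As in average cost DP, it is then natural to look for a gain vector $g$ and a bias vector $h$. Kohlberg [Koh80] proved that these exist for piecewise linear nonexpansive mappings. We compute them by running the algorithm of Section 2 with a symbolic discount factor, a device used in asymptotic linear programming (Jeroslow [Jer73]).

**Proposition 7:** Let $T(x)=Af(x)+b$, where $|A|e\le e$, and $f$ is piecewise linear and satisfies Eq. (1.2). In strongly polynomial time one can compute $g,h\in\Re^n$ such that

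$$T(h+tg)=h+(t+1)g\qquad\text{for all sufficiently large }t. \tag{5.1}$$

Furthermore,

$$\|g\|_\infty=\min_{x\in\Re^n}\|T(x)-x\|_\infty. \tag{5.2}$$

Thus Eq. (1.1) has a solution if and only if $g=0$, in which case $h$ is a solution.

**Proof:** For $\gamma\in(0,1)$, the mapping $\gamma T$ satisfies Assumption 1. It has the same breakpoints as $T$, and its doubled mapping is $\gamma\hat T$. On a given box, the algorithm computes

$$\bar y=\gamma(I-\gamma\hat J)^{-1}\hat c,\qquad d=(I-\gamma\hat J)^{-1}e.$$

By Cramer's rule, the components are ratios of polynomials in $\gamma$ of degree at most $2n$. Their coefficients can be found in strongly polynomial time, by evaluating determinants at $2n+1$ points and interpolating.

Each comparison in steps (2) and (3) asks for the sign of a rational function of degree $O(n)$. This sign is constant for $\gamma<1$ sufficiently close to 1. It is determined by the lowest order nonzero coefficients of the numerator and denominator in powers of $1-\gamma$. We run the algorithm using these signs.

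Since there are finitely many comparisons, this run agrees with the ordinary run for all $\gamma<1$ sufficiently close to 1. After at most $N$ pivots, it gives the fixed point of $\gamma T$, for all such $\gamma$, as a rational function of $\gamma$.

Put $\theta=(1-\gamma)/\gamma$ and denote this fixed point by $x(\theta)$, so that

$$T\big(x(\theta)\big)=(1+\theta)x(\theta). \tag{5.3}$$

Since $T$ is nonexpansive in the sup norm, $\theta\|x(\theta)\|_\infty\le\|T(0)\|_\infty$. The rational function $x(\theta)$ therefore has an expansion

$$x(\theta)=g/\theta+h+O(\theta),$$

and we read off $g$ and $h$ from its coefficients.

For small $\theta>0$, each component of $x(\theta)$ is monotone. Hence $x(\theta)$ eventually stays in one closed box, on which $T(x)=Jx+c$. Comparing coefficients in Eq. (5.3) gives

$$Jg=g,\qquad Jh+c=h+g.$$

If $g_j=0$, the $j$th side of the box contains $h_j$. If $g_j\ne0$, that side is unbounded in the direction of $g_j$. Thus $h+tg$ lies in the box for large $t$, and Eq. (5.1) follows.

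Let $z=h+tg$ with $t$ large. Then $T^k(z)=z+kg$ for all $k\ge0$. For any $x$, nonexpansiveness gives

$$k\|g\|_\infty=\|T^k(z)-z\|_\infty\le2\|z-x\|_\infty+k\|T(x)-x\|_\infty.$$

Dividing by $k$ and letting $k\to\infty$, we obtain $\|g\|_\infty\le\|T(x)-x\|_\infty$. Equality holds at $x=z$, which proves Eq. (5.2). **Q.E.D.**

General absolute value equations are NP-hard (Mangasarian [Man07]). The following variant of the usual partition reduction shows that hardness begins immediately beyond the range of Prop. 7.

**Proposition 8:** For every fixed rational $\eta>0$, it is NP-complete to decide whether $x=A|x|+b$ has a solution, for rational data with $|A|e\le(1+\eta)e$.

**Proof:** The problem is in NP, since fixing the signs of $x$ leaves a linear feasibility problem.

For hardness, let $c_1,\ldots,c_k$ be positive rationals with sum 1. The partition problem asks whether $\sum_ic_is_i=0$ for some $s_i\in\{-1,1\}$. Consider the equations

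$$x_i=(1+\eta)|x_i|-\eta(2+\eta),\qquad i=1,\ldots,k.$$

Each has exactly the two solutions $2+\eta$ and $-\eta$, so $s_i=|x_i|-1-\eta$ can be chosen freely in $\{-1,1\}$. Add the two equations

$$x_{k+1}=|x_{k+1}|+\eta\sum_{i=1}^kc_i\big(|x_i|-1-\eta\big),$$

$$x_{k+2}=|x_{k+2}|-\eta\sum_{i=1}^kc_i\big(|x_i|-1-\eta\big).$$

The range of $z\mapsto z-|z|$ is $(-\infty,0]$, so both are solvable if and only if $\sum_ic_is_i=0$. Every row of the resulting matrix has absolute sum $1+\eta$. **Q.E.D.**

## 6. CONCLUSIONS

We have shown that domination of $|A|$ by a transition probability matrix suffices for strongly polynomial solution of $x=Af(x)+b$, when $f$ is componentwise, nonexpansive, and piecewise linear. Monotonicity and convexity are not needed, and the bound on the row sums cannot be increased unless P $=$ NP. In the contracting case, the number of pivots is at most the number of breakpoints.

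Our operation counts are for exact arithmetic and involve $n$-dimensional linear algebra, so for extremely large $n$ the methods must be applied to a reduced equation. Example 2 does this for aggregation. We have not obtained a corresponding result for Euclidean projection on an arbitrary subspace, which need not preserve Assumption 1.

Separability is also essential to our argument. In a general Bellman equation, the boundaries between pieces are not parallel to the coordinate hyperplanes, and a monotone path may cross them repeatedly. Finally, our proof of the polylogarithmic dependence on $N$ uses the row sums of $A$, and we leave open whether that bound holds under Assumption 1 alone.
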